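\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\As}{A_{\mathrm s}}
\newcommand{\Bs}{B_{\mathrm s}}
\newcommand{\Es}{E_{\mathrm s}}
\newcommand{\Am}{A_{\mathrm m}}
\newcommand{\Bm}{B_{\mathrm m}}
\newcommand{\XD}{X^{\mathrm D}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calR}{\mathcal R}
\newcommand{\calW}{\mathcal W}

\title{Exact Parameter Convergence in Model Reference Adaptive Control\\
with Unmodeled Dynamics: A Sharp Relative-Degree Threshold}
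\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the gains of a model reference adaptive controller can be
driven to an exact solution of the matching equations although the disturbance
reacts to the controller. The plant is an unknown continuous-time linear system
with measured state, for which the matching equations are solvable. The
disturbance may contain bounded noise and nonlinear, time-varying unmodeled
dynamics. It grows at most linearly with the past signals and has relative degree
$d$ with respect to the input. An adaptive law that converges exactly for all
such plants and disturbances exists if and only if $d$ exceeds the
controllability index $\nu$ of the reference model. Our law uses random probing
of vanishing relative size. It needs no offline data, no excitation in the
reference, and no knowledge of $d$ or of the size of the disturbance. For $d>\nu$
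it keeps all signals bounded whenever the ideal closed loop has finite gain.
We also find the optimal exponents for finite $d>\nu$, under a small-gain
condition, when plant and model share their input directions and the disturbance
can enter along them. In particular, the minimax energy of the deviation from the
ideal control on $[0,T]$ is $T^{(2d-1)/(4d-2\nu-1)}$ up to logarithms, which
exceeds $\sqrt T$. For scalar minimum-phase plants of known order $n_0$ and known
relative degree under output feedback, the threshold is $d>2n_0$.
\end{abstract}

\section{Introduction}

An adaptive controller is meant to become, in time, the controller that one would
have designed with knowledge of the plant. Without modeling errors this happens
under sufficient excitation \cite{boyd}. Rohrs et al.\ \cite{rohrs} showed how
badly adaptation can fail under disturbances and unmodeled dynamics. The robust
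adaptive laws developed in response keep the signals bounded when the unmodeled
dynamics are small enough. With excitation, they bring the parameter error into a
residual set whose size depends on the modeling error \cite{ioannou}.

We study model reference adaptive control (MRAC), where the target is a solution
of the matching equations. Wang, Baldi and van Waarde characterized parameter
convergence for noise-free data in \cite{bridging}. In \cite{source} they allowed
an arbitrary bounded process noise. Under an image condition on the data, their
gains converge, the limit matching error is an explicit function of the noise,
and the limit closed-loop matrix is Hurwitz if the signal-to-noise ratio is large
enough. They left input-output settings for future work.

The first question raised by \cite{source} is which disturbances make a residual
matching error unavoidable. Several methods remove the residual when the
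disturbance ignores the controller. Least squares does so for martingale noise,
with diminishing excitation \cite{chenguo} or, in self-tuning regulation, without
it \cite{liu}. Instrumental variables do so under a spectral separation between
disturbance and instrument \cite{drem}. Random test signals do so for bounded
noise that is independent of them \cite{granichin,sbr}. Unmodeled dynamics
violate all these assumptions, since they respond to the test signal itself.
Large inputs, which overcome bounded noise in \cite{chenhazan}, do not help
either, since the response grows with the input. We show that exact convergence
is nevertheless possible, and we find precisely when.

The second question is what it costs. For bounded noise that ignores the
controller, regret of order $\sqrt T$ is attainable in discrete time
\cite{simchowitz,chenhazan}, and this order is optimal already for stochastic
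linear quadratic control \cite{foster}. We measure the cost by an analogous
quantity, the energy of the deviation from the ideal control. Arbitrarily small
unmodeled dynamics raise its exponent above $1/2$.

Let $d$ be the relative degree of the disturbance with respect to the input
(Definition~\ref{Dw}), and let $\nu$ be the controllability index of the
reference model. For plants with measured state and solvable matching equations,
and disturbances of at most linear growth, we prove the following.
\begin{itemize}
\item If $d>\nu$, one randomized adaptive law converges almost surely to a
solution of the matching equations, at a polynomial rate, however large the
unmodeled dynamics are (see Theorem~\ref{Tconv}). All signals are bounded if the
ideal closed loop has finite gain (see Theorem~\ref{Tbound}).
\item If $d\le\nu$, no law converges exactly for all such plants and
disturbances. More precisely, for $1\le k\le\nu$, matching on the $k$-step
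reachable subspace of the model can be guaranteed if and only if $d>k$ (see
Theorem~\ref{Tthr}).
\item For $\nu<d<\infty$, the exponents of our law are optimal, under a
small-gain condition and the image condition \eqref{im} on the plant. A law whose
energy is $\sqrt T$ under ordinary noise is then necessarily suboptimal under
unmodeled dynamics (see Theorem~\ref{Tlow} and Corollary~\ref{Copt}).
\end{itemize}
We also treat output feedback for scalar minimum-phase plants of known order
$n_0$ and known relative degree. There the threshold is $d>2n_0$ (see
Theorem~\ref{Tio}).

The design rests on a simple fact: for a short time after an input pulse, the
plant responds much more strongly than a disturbance of high relative degree.
Several ingredients are classical. These are random test signals
\cite{granichin}, modulating functions \cite{shinbrot}, signal normalization
\cite{ioannou}, the recovery of a system from its first Markov parameters
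\cite{hokalman}, and sets of data-consistent systems \cite{noisy}. The pulse width
is selected by intersecting confidence sets, as in \cite{lepski,gn}. The lower
bound is a two-point argument of the kind used in nonparametric estimation
\cite{stone}, and the conflict between disturbance classes resembles the one
between smoothness classes in bandit problems \cite{locatelli}. To our knowledge,
the threshold for MRAC and the exponents for finite $d$ are new.

Section~2 defines the disturbance class and states the problem. Section~3 gives
the adaptive law and all proofs. Section~4 works out two examples, and Section~5
discusses limitations.

\emph{Notation:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the Frobenius
norm. $A^\dagger$ is the Moore--Penrose inverse. Signals are measurable and
locally bounded, and $\|z\|_t:=\sup_{t'\le t}|z(t')|$. A transfer function
applied to a signal starts from zero initial state. We write
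$\calC_k(A,B):=[B\ \ AB\ \cdots\ A^{k-1}B]$, and $\delta_{l0}$ is the Kronecker
symbol.

\section{Problem Formulation}

As in \cite{source}, the plant and the reference model are
\begin{align}
\dot x&=\As x+\Bs u+\Es w,\qquad x(0)=x_0,\label{plant}\\
\dot x_{\mathrm m}&=\Am x_{\mathrm m}+\Bm r,\label{model}
\end{align}
with $x\in\R^n$, $u\in\R^m$, $w\in\R^q$, $r\in\R^p$ and $m\ge p$. The state is
measured, and $\As,\Bs,\Es$ are unknown. The given pair $(\Am,\Bm)$ is
controllable, $\Am$ is Hurwitz, and $r$ is any fixed bounded signal. The plant is
\emph{matchable} if the matching equations
\begin{equation}\label{match}
\As+\Bs K=\Am,\qquad \Bs L=\Bm
\end{equation}
have a solution. The solution of least norm is
$[K_*\ L_*]:=\Bs^\dagger[\Am-\As\ \ \Bm]$. In terms of the deviation
$\tilde u:=u-K_*x-L_*r$ from this ideal controller, \eqref{plant} reads
\begin{equation}\label{ideal}
\dot x=\Am x+\Bm r+\Bs\tilde u+\Es w .
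\end{equation}

Let $\calR_0:=\{0\}$ and $\calR_k:=\im\calC_k(\Am,\Bm)$, and let $\Pi_k$ be the
orthogonal projector onto $\calR_k$. These subspaces increase strictly until they
reach $\R^n$. The first $k$ with $\calR_k=\R^n$ is the controllability index
$\nu$.

\begin{definition}\label{Dw}
A \emph{disturbance} is a map that assigns a signal $w$ to each input signal $u$.
Let $d\in(0,\infty]$, $\delta,\mu>0$ and $\tau\in(0,1)$. The disturbance belongs
to $\calW_d(\delta,\mu,\tau)$ if the following two conditions hold. First, for
every input and the resulting solution of \eqref{plant},
\begin{equation}\label{H1}
|w(t)|\le\delta+\mu(\|x\|_t+\|u\|_t),\qquad t\ge0 .
\end{equation}
Second, if two inputs $u,u'$ agree on $[0,\bar t)$, then
\begin{equation}\label{H2}
|w(t)-w'(t)|\le\mu(t-\bar t)^d\,\|u-u'\|_t,\qquad \bar t\le t\le\bar t+\tau ,
\end{equation}
where the right side is zero for $d=\infty$. A disturbance has \emph{relative
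degree $d$} if it lies in $\calW_d(\delta,\mu,\tau)$ for some $\delta,\mu,\tau$.
It is \emph{exogenous} if $w$ is a bounded signal that does not depend on $u$.
\end{definition}

Condition \eqref{H2} implies causality. The classes shrink as $d$ grows, so $d$
is a lower bound on the relative degree in the usual sense. Exogenous noise has
$d=\infty$. So does any rule of linear growth, even a discontinuous one, that
uses only states older than $\tau$. A stable filter $\Delta(s)$ of relative
degree $d$ acting on $u$, or of relative degree $d-1$ acting on $x$, gives
relative degree $d$. Hidden dynamics $\dot z=f(t,z,x)$, $w=g(t,z)$, with $f,g$
globally Lipschitz uniformly in $t$, give $d=2$ if \eqref{H1} holds. Exogenous
noise may be added in each case.

An \emph{adaptive law} computes $u(t)$ and gains $\hat K(t),\hat L(t)$ causally
from the measured signals and a random seed. We require that the closed loop have
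a unique solution on each finite interval, measurable in the seed and in the
exogenous signals. The disturbance map is fixed before the seed is drawn. Our
impossibility results assume no relation between $u$ and the gains. Define the
matching errors and the adaptation energy by
\[
\varepsilon_k(t):=\big\|\big[(\Am-\As-\Bs\hat K(t))\Pi_k\ \ \ \Bm-\Bs\hat L(t)\big]\big\|,
\qquad
J(T):=\int_0^T|\Bs\tilde u|^2dt .
\]
The full matching error is $\varepsilon:=\varepsilon_\nu$.

\begin{problem}\label{P}
Find all $d$ for which some adaptive law gives $\varepsilon(t)\to0$ almost surely
for every matchable plant and every disturbance of relative degree $d$. For those
$d$, find the best possible decay of $\varepsilon$ and growth of $J$.
\end{problem}

\section{Main Results}

We construct the law and prove its convergence (Section~\ref{Sconv}), and show
that its condition on $d$ is necessary (Section~\ref{Sthr}). We then prove
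boundedness (Section~\ref{Sbound}) and optimality (Section~\ref{Sopt}), and turn
to output feedback (Section~\ref{Sio}).

Constants $C$ may change from line to line. These constants, the symbol
$O(\cdot)$ and the phrase ``for large $j$'' depend only on the dimensions, the
reference model, the design parameters, $d,\delta,\mu,\tau$, and upper bounds on
$\|\As\|$, $\|\Bs\|$, $\|\Bs^\dagger\|$, $\|\Es\|$, $|x_0|$ and $\sup|r|$. For
$d>k\ge1$ put
\[
\beta_k:=\frac{d-k}{2d-1}\quad(\beta_k:=\tfrac12\text{ if }d=\infty),
\qquad\beta:=\beta_\nu,\qquad\kappa:=(\nu+2)^2 .
\]

\subsection{Exact parameter convergence}\label{Sconv}

The design parameters are a depth $k\in\{1,\dots,\nu\}$, a probing exponent
$a\in(0,\frac12)$, and a smooth function $\phi$ that is supported in $(0,3)$ and
equals one on $[1,2]$. Full matching uses $k=\nu$.

\emph{Input.} Epoch $j\ge1$ is the interval $[t_j,t_{j+1})$, where $t_1=0$ and
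$t_{j+1}=t_j+3j2^j$. Divide it into $j$ segments of equal length. Divide segment
$i\in\{1,\dots,j\}$ into $N$ windows of length $3h$, and give it a tolerance
$\sigma$, where
\begin{equation}\label{scales}
h:=2^{-i},\qquad N:=\frac{2^j}{h},\qquad \epsilon_j:=2^{-aj},\qquad
\sigma:=\frac{\sqrt{j}}{\epsilon_jh^k\sqrt N}=\sqrt j\,2^{-(1/2-a)j}h^{1/2-k}.
\end{equation}
During epoch $j$ the gains are constant and satisfy $\|[\hat K\ \hat L]\|\le j$.
They are zero in epoch 1. Let $\rho(t):=1+\|x\|_t$. For each window
$[\bar t,\bar t+3h)$, draw an independent vector $\xi$ uniformly from
$\{-1,1\}^m$ and apply
\begin{equation}\label{input}
u=\hat Kx+\hat Lr+v,\qquad
v(t)=\begin{cases}\epsilon_j\rho(\bar t)\,\xi,&\bar t+h\le t<\bar t+2h,\\
0,&\text{elsewhere in the window.}\end{cases}
\end{equation}

By \eqref{H2}, the map $u\mapsto\hat Kx+\hat Lr+v$ is a contraction in the
supremum norm on short intervals, of a length that is uniform within each epoch.
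Hence the closed loop is well posed. Up to the end of epoch $j$, \eqref{H1} and
\eqref{input} give
\begin{equation}\label{growth}
|u(t)|+|w(t)|+|\dot x(t)|\le Cj\rho(t),\qquad\text{so}\qquad
\rho(t)\le e^{Cj(t-t')}\rho(t')\quad(t'\le t).
\end{equation}

\emph{Data.} Let $\phi_{\bar t}(t):=\phi((t-\bar t)/h)$. For a signal $z$ and an
integer $l\ge0$, average over the windows of one segment:
\begin{equation}\label{corr}
\langle z\rangle_l:=\frac1N\sum_{\text{windows}}
\frac{(-1)^l}{\epsilon_j\rho(\bar t)h}
\Big(\int\phi_{\bar t}^{(l)}(t)z(t)\,dt\Big)\xi^\top .
\end{equation}
The data matrices of the segment are
\begin{align*}
X&:=[\langle x\rangle_0\ \cdots\ \langle x\rangle_k],&
\XD&:=[\langle x\rangle_1\ \cdots\ \langle x\rangle_{k+1}],\\
U&:=[\langle u\rangle_0\ \cdots\ \langle u\rangle_k],&
W&:=[\langle w\rangle_0\ \cdots\ \langle w\rangle_k].
\end{align*}
Only $W$ is unknown. Integration by parts gives
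$\langle x\rangle_{l+1}=\langle\dot x\rangle_l$, so
\begin{equation}\label{data}
\XD=\As X+\Bs U+\Es W .
\end{equation}
This has the form of the data equation in \cite{source}. We will show that here
$W$ is small on suitable segments.

\emph{Update.} At the end of epoch $j$, form for each segment $i$ the compact
convex set
\begin{equation}\label{sets}
\Sigma_i:=\big\{[A\ B]:\ \|[A\ B]\|\le j,\ \ \|\XD-AX-BU\|\le j^2\sigma\big\}.
\end{equation}
Take the smallest $i$ for which $\Sigma_i\cap\dots\cap\Sigma_j$ is nonempty. Let
$[\hat A\ \hat B]$ be the element of least norm in this intersection, or zero if
$\Sigma_j$ is empty. Obtain $\bar B$ from $\hat B$ by setting all singular values
below $j^{-1/2}$ to zero. The gains for epoch $j+1$ are
\begin{equation}\label{gain}
[\hat K\ \hat L]:=\bar B^\dagger\big[(\Am-\hat A)\Pi_k\ \ \Bm\big],
\end{equation}
replaced by zero if their norm exceeds $j$. The law does not use $d$, $\delta$,
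$\mu$, $\tau$, or any bound on the plant.

We first bound the contribution of the disturbance. The quantity
\[
\eta:=j\sigma+h^{d-k}
\]
is the sum of a random fluctuation and of the bias caused by the reaction to the
pulses.

\begin{lemma}\label{Lnoise}
Let $d>k$. For large $j$, with probability at least $1-Ce^{-j}$, every segment of
epoch $j$ with $h\le j^{-2}$ satisfies
\begin{equation}\label{three}
\|W\|\le C\eta,\qquad
\big\|U-\hat KX-[I\ 0\ \cdots\ 0]\big\|\le C\eta,\qquad
\|\langle x\rangle_0\|\le C(\eta+h).
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be one of $w$, $u-\hat Kx$ and $x$, and let $l\le k$. Since $jh\le1/j$,
\eqref{growth} gives $|z|\le Cj\rho(\bar t)$ on each window. Also
$\int|\phi_{\bar t}^{(l)}|\,dt\le Ch^{1-l}$. Hence each summand in \eqref{corr}
is bounded by $Cj/(\epsilon_jh^k)$. It is determined by the signs of its own
window and of the earlier ones. Apply the Azuma--Hoeffding inequality to each
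entry. With probability at least $1-Ce^{-2j}$, the matrix $\langle z\rangle_l$ is
within $Cj\sigma$ of the average of the conditional means of its summands. A
union bound covers all $z$, $l$ and segments.

To compute a conditional mean, fix the signs of all earlier windows. Let
$\Delta z$ be the difference between the signal with the current pulse and the
signal with this pulse omitted. The latter does not depend on $\xi$, and
$\mathbb E\xi=0$. So we may replace $z$ by $\Delta z$.

Let $M$ be the supremum of $|\Delta u|$ on the window. The two inputs agree
before $\bar t+h$, and $2h\le\tau$ for large $j$. Thus \eqref{H2} gives
$|\Delta w|\le\mu(2h)^dM$, and then \eqref{plant} gives $|\Delta x|\le ChM$. From
$\Delta u=\hat K\Delta x+v$ we get $M\le CjhM+\sqrt m\,\epsilon_j\rho(\bar t)$.
For large $j$ it follows that $M\le C\epsilon_j\rho(\bar t)$, so
\[
|\Delta w|\le Ch^d\epsilon_j\rho(\bar t),\qquad
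|\Delta x|\le Ch\,\epsilon_j\rho(\bar t).
\]
The conditional mean is therefore $O(h^{d-k})$ for $z=w$. It is $O(h)$ for $z=x$
and $l=0$. For $z=u-\hat Kx$ we have $\Delta z=v$. Since $\phi_{\bar t}=1$ on the
pulse and $\mathbb E\,\xi\xi^\top=I$, the conditional mean is exactly
$\delta_{l0}I$.
\end{proof}

The next lemma replaces an excitation assumption on the data.

\begin{lemma}\label{Lrank}
If the plant is matchable and \eqref{three} holds, then there is a matrix $\Psi$
with $\|\Psi\|\le Cj$ and
\[
\Big\|\begin{bmatrix}X\\U\end{bmatrix}\Psi-\diag(\Pi_k,I)\Big\|
\le Cj^{k+2}(\eta+h).
\]
\end{lemma}

\begin{proof}
Let $F:=\As+\Bs\hat K$, so that $\|F\|\le Cj$. By \eqref{data} and \eqref{three},
\[
\langle x\rangle_{l+1}=F\langle x\rangle_l+\delta_{l0}\Bs+O(\eta).
\]
Induction on $l$ gives $X=[0\ \ \calC_k(F,\Bs)]+O(j^k(\eta+h))$. Since
$\Am=F+\Bs(K_*-\hat K)$ and $\Bm=\Bs L_*$, telescoping gives
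\[
\Am^l\Bm=F^l\Bs L_*+\sum_{i=0}^{l-1}F^i\Bs(K_*-\hat K)\Am^{l-1-i}\Bm .
\]
As $\Pi_k=\calC_k(\Am,\Bm)\calC_k(\Am,\Bm)^\dagger$, there is a matrix $Y$ with
$\calC_k(F,\Bs)Y=\Pi_k$ and $\|Y\|\le Cj$. Set
\[
\Psi:=\begin{bmatrix}-\hat K\Pi_k&I\\ Y&0\end{bmatrix}.
\]
Then $X\Psi=[\Pi_k\ \ 0]+O(j^{k+1}(\eta+h))$. By \eqref{three},
\[
U\Psi=\hat KX\Psi+[-\hat K\Pi_k\ \ I]+O(j\eta)=[0\ \ I]+O(j^{k+2}(\eta+h)).
\qedhere
\]
\end{proof}

\begin{lemma}\label{Lest}
Let the plant be matchable and $d>k$. For large $j$, with probability at least
$1-Ce^{-j}$, the error $D:=[\hat A-\As\ \ \hat B-\Bs]$ after epoch $j$ satisfies
$\|D\|\le2j$ and
\begin{equation}\label{est}
\|D\diag(\Pi_k,I)\|\le Cj^{\kappa-1}2^{-(1-2a)\beta_kj}+Cj^{-2}\|D\| .
\end{equation}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{Lnoise}. Let $h_*=2^{-i_*}$ be the largest power
of two that does not exceed
\[
j^{-k-4}\,2^{-(1-2a)j/(2d-1)},
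\]
where the second factor is one if $d=\infty$. Since $(1-2a)/(2d-1)<1$, we have
$1\le i_*\le j$ for large $j$. By \eqref{scales} and the identity
$\frac12-\frac{k-1/2}{2d-1}=\beta_k$, the tolerance $\sigma_*$ of segment $i_*$
satisfies
\begin{equation}\label{sigmastar}
j^3\sigma_*\le Cj^{\kappa-1}2^{-(1-2a)\beta_kj}.
\end{equation}

For $h\le h_*$ we have $h^{d-1/2}\le2^{-(1/2-a)j}$, hence $h^{d-k}\le\sigma$ and
$\eta\le2j\sigma$. So $\|\Es W\|\le j^2\sigma$ for large $j$, and by \eqref{data}
the true system lies in $\Sigma_i$ for all $i\ge i_*$. The intersection selected
by the law is therefore contained in $\Sigma_{i_*}$. For the data of segment
$i_*$ this gives
\[
\|D\|\le2j,\qquad
\Big\|D\begin{bmatrix}X\\U\end{bmatrix}\Big\|\le2j^2\sigma_* .
\]
Multiply by the matrix $\Psi$ of Lemma~\ref{Lrank}. Now \eqref{est} follows from
\eqref{sigmastar} and $j^{k+2}(2j\sigma_*+h_*)\le Cj^{-2}$.
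\end{proof}

\begin{theorem}\label{Tconv}
Let the plant be matchable and the disturbance have relative degree $d>\nu$.
Apply the law \eqref{input}--\eqref{gain} with $k=\nu$ and any
$a\in(0,\frac12)$. Then there is a random time $T_0\ge2$ with
$\Pb(T_0>t)\le C/t$ such that
\begin{equation}\label{rate}
\big\|[\hat K(t)-K_*\ \ \hat L(t)-L_*]\big\|\le C\,t^{-(1-2a)\beta}(\log t)^\kappa
\qquad\text{for all }t\ge T_0 .
\end{equation}
In particular, almost surely, $\varepsilon(t)\to0$ and $\As+\Bs\hat K(t)$
converges to the Hurwitz matrix $\Am$.
\end{theorem}

\begin{proof}
Since $\Pi_\nu=I$, the last term of \eqref{est} can be absorbed in the left side.
Thus $\|D\|\le Cj^{\kappa-1}2^{-(1-2a)\beta j}$.

Suppose that $\|\hat B-\Bs\|<j^{-1/2}$ and that the nonzero singular values of
$\Bs$ exceed $2j^{-1/2}$. By Weyl's inequality, $\rank\bar B=\rank\Bs$,
$\|\bar B^\dagger\|\le C$ and $\|\bar B-\Bs\|\le C\|\hat B-\Bs\|$. Matrices of
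equal rank satisfy
$\|\bar B^\dagger-\Bs^\dagger\|\le3\|\bar B^\dagger\|\|\Bs^\dagger\|\|\bar B-\Bs\|$
by \cite{wedin}. Hence the gains \eqref{gain} satisfy, for any depth $k$,
\begin{equation}\label{pinv}
\big\|[\hat K-K_*\Pi_k\ \ \hat L-L_*]\big\|\le C\|D\diag(\Pi_k,I)\| .
\end{equation}
On the event of Lemma~\ref{Lest} this applies for large $j$, and the gains are
then not replaced by zero.

For $t$ in epoch $j+1$ we have $2^j\le t\le Cj2^j$, which gives \eqref{rate} in
that epoch. The probability that the event of Lemma~\ref{Lest} fails in some
epoch $j'\ge j$ is at most $Ce^{-j}\le C/t_{j+2}$. This gives the tail bound for
$T_0$.
\end{proof}

Theorem~\ref{Tconv} places no restriction on $\mu$. It holds even if the
unmodeled dynamics make the closed loop unstable.

\subsection{Necessity of the threshold}\label{Sthr}

The negative results concern matchable plants with
\begin{equation}\label{im}
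\im\Bs=\im\Bm\subseteq\im\Es .
\end{equation}
The equality is automatic if $\rank\Bm=m$. Such plants always exist: take
$\As=\Am$ and $\Bs=\Es=[\Bm\ 0]$. Given unit vectors $b\in\im\Bs$ and
$c\in\R^n$, choose $f$ with $\Es f=b$ and put
\[
A_\vartheta:=\As+\vartheta\,bc^\top .
\]
Each plant $(A_\vartheta,\Bs,\Es)$ is matchable.

\begin{theorem}\label{Tthr}
Let $1\le k\le\nu$ and $d\in(0,\infty]$. The following statements are equivalent:
\begin{itemize}
\item[a)] some adaptive law gives $\varepsilon_k(t)\to0$ almost surely for every
matchable plant and every disturbance of relative degree $d$;
\item[b)] $d>k$.
\end{itemize}
In particular, the answer to the first part of Problem~\ref{P} is $d>\nu$.
\end{theorem}

\begin{proof}
\underline{b) $\Rightarrow$ a)}: Use the law with depth $k$. By Lemma~\ref{Lest}
and the Borel--Cantelli lemma, almost surely $\|D\diag(\Pi_k,I)\|\le C/j$ for all
large $j$. Then \eqref{pinv} applies, and $\varepsilon_k(t)\to0$.

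\underline{a) $\Rightarrow$ b)}: Let $d\le k$. Take a matchable plant satisfying
\eqref{im} and a unit vector $c\in\calR_k$ orthogonal to $\calR_{k-1}$. Reachable
subspaces are invariant under feedback, so $c^\top\As^i\Bs=0$ for $i\le k-2$. Let
$x^0$ be the response of $(\As,\Bs)$ to $u$ with $w=0$. On the plant
$A_\vartheta$, use the disturbance $w=-\vartheta fc^\top x^0$. The state of that
plant is then $x^0$ as well, so $|w|\le\vartheta|f||x|$. If $u=u'$ on
$[0,\bar t)$, then
\[
|c^\top(x^0-x^{0\prime})(t)|\le C(t-\bar t)^k\|u-u'\|_t,\qquad
\bar t\le t\le\bar t+1 .
\]
So this disturbance lies in $\calW_d(\delta,\mu,\tau)$ when $\vartheta>0$ is a
small multiple of $\mu$. Under any law and for each seed, the two plants produce
the same data and hence the same gains. Their errors $\varepsilon_k(t)$ add up to
at least $\|\vartheta bc^\top\Pi_k\|=\vartheta$ at all times. Thus a) fails.
\end{proof}

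\begin{remark}
The only obstruction is therefore that the disturbance may imitate a part of
$\As$ for every input. When it can, a residual error proportional to $\mu$ is
unavoidable.
\end{remark}

\begin{remark}
Randomization cannot be dropped if the state is to stay bounded. Under a
deterministic law, the closed-loop trajectory $x^0$ is one fixed signal. If it is
bounded, then $-\vartheta fc^\top x^0$ is an exogenous disturbance, and the same
proof applies for every $d$. This is the familiar limitation of worst-case
identification \cite{tse}.
\end{remark}

\subsection{Boundedness analysis}\label{Sbound}

We ask only that the ideal controller tolerate the disturbance. We say that the
ideal closed loop has \emph{finite gain} if there are $C_0,C_1>0$ such that
\begin{equation}\label{fg}
\|x\|_t\le C_0+C_1\|\tilde u\|_t\qquad\text{for all inputs $u$ and all }t\ge0 .
\end{equation}
By \eqref{ideal}, this holds for exogenous disturbances. By \eqref{ideal} and
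\eqref{H1}, it holds uniformly over $\calW_d(\delta,\mu,\tau)$ under the
small-gain condition
\begin{equation}\label{sg}
\mu(1+\|K_*\|)\int_0^\infty\|e^{\Am t}\Es\|\,dt<1 .
\end{equation}

\begin{theorem}\label{Tbound}
In the setting of Theorem~\ref{Tconv}, assume \eqref{fg}, and let
$\alpha:=\min\{a,(1-2a)\beta\}$. Then, almost surely, $x$, $u$ and $w$ are
bounded, and for all $t\ge2$,
\begin{equation}\label{energy}
|\tilde u(t)|\le C't^{-\alpha}(\log t)^\kappa,\qquad
J(t)\le C't^{1-2\alpha}(\log t)^{2\kappa}.
\end{equation}
Here $C'$ is a nondecreasing function of $T_0$ that otherwise depends only on
$C_0$, $C_1$ and the quantities on which $C$ depends. Moreover,
\[
x(t)-x_{\mathrm m}(t)-\int_0^te^{\Am(t-t')}\Es w(t')\,dt'\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
In epoch $j$ and for $t\ge2$ we have $\epsilon_j\le C(t^{-1}\log t)^a$. So
\eqref{input} and \eqref{rate} give
\[
|\tilde u(t)|\le Ct^{-\alpha}(\log t)^\kappa\rho(t),\qquad t\ge T_0 .
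\]
Choose $T_1\ge T_0$ beyond which the factor in front of $\rho(t)$ is at most
$1/(2C_1)$. Then \eqref{fg} yields
\[
\rho(t)\le1+C_0+C_1\|\tilde u\|_{T_1}+\tfrac12\rho(t).
\]
By \eqref{growth}, $\|\tilde u\|_{T_1}$ is bounded in terms of $T_1$. Hence so is
$\sup_t\rho(t)$. This gives \eqref{energy} and the boundedness of $x$ and $u$,
and \eqref{H1} bounds $w$. The last claim follows from \eqref{model} and
\eqref{ideal}, because $\tilde u(t)\to0$ and $\Am$ is Hurwitz.
\end{proof}

\begin{remark}
Under \eqref{fg} the probing signal $v$ tends to zero. If also
$\inf_t|r(t)|>0$, it can be absorbed by replacing $\hat L$ with
$\hat L+vr^\top/|r|^2$. The controller then has the form $u=\hat Kx+\hat Lr$ used
in \cite{source}, and its gains still converge to $(K_*,L_*)$.
\end{remark}

\subsection{Optimality of the exponents}\label{Sopt}

Fix $\nu<d<\infty$, a matchable plant satisfying \eqref{im}, an initial state, a
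reference, and constants $\delta,\mu,\varrho>0$ and $\tau\in(0,1)$. An
\emph{instance} is a matchable plant $(A,\Bs,\Es)$ with $\|A-\As\|\le\varrho$,
together with a disturbance in $\calW_d(\delta,\mu,\tau)$. In this subsection,
constants may depend on all these fixed data. Put
\[
\gamma:=\frac1{1+2\beta}=\frac{2d-1}{4d-2\nu-1}\in(\tfrac12,1).
\]
The next theorem shows that a law which stays close to the ideal control under
exogenous noise must be inaccurate under unmodeled dynamics.

\begin{theorem}\label{Tlow}
There are $c_1,c_2,T_*>0$ with the following property. Let $T\ge T_*$ and
$1\le\bar J\le T^2$, and put
\[
\vartheta:=c_1(\bar J\log T)^{-\beta}.
\]
Suppose that an adaptive law, applied to $(\As,\Bs,\Es)$, gives $J(T)\le\bar J$
with probability at least $0.9$ for every exogenous disturbance bounded by
$\delta$. Then:
\begin{itemize}
\item[a)] on some instance, $\varepsilon(T)\ge\vartheta/2$ with probability at
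least $1/3$;
\item[b)] if $\bar J\le T^\gamma/\log T$, then on some instance
$J(T)\ge c_2\vartheta^2T$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

\begin{proof}
We compare $\As$ with $A_\vartheta$. Unmodeled dynamics will hide their
difference below the frequency $1/h$, and noise will hide the remainder. Set
\[
h:=(\bar J\log T)^{-1/(2d-1)}\le1,\qquad\text{so that}\qquad
\vartheta=c_1h^{d-\nu}.
\]
The constants $C$ below do not depend on $T$, $\bar J$, the law, or the small
number $c_1$.

\emph{Step 1: Filters and noise.} Choose a unit vector $c\perp\calR_{\nu-1}$.
Since $\calR_\nu=\R^n$, there is a unit vector $b\in\im\Bs$ with
$c^\top\Am^{\nu-1}b\ne0$. Let $\ell:=\lceil d-\nu\rceil$ and
\[
G(s):=c^\top(sI-\Am)^{-1}\Bs,\qquad G_b(s):=c^\top(sI-\Am)^{-1}b,\qquad
Q(s):=\Big(1-\frac{s^\nu}{(s+1)^\nu}\Big)^{\ell}.
\]
All three are stable. By \eqref{im}, $G$ has relative degree at least $\nu$. The
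filter $Q$ has relative degree $\ell$. Writing $q_0$ for its impulse response, we
have
\begin{equation}\label{filters}
\|G(\mathrm i\omega)\|\le C|\omega|^{-\nu},\quad
|1-Q(\mathrm i\omega)|\le C\min\{1,|\omega|^\nu\},\quad
\int_0^y|q_0|\le C\min\{1,y^\ell\}\le Cy^{d-\nu}.
\end{equation}

Let $\delta_0:=\delta/(4|f|)$. Let $\zeta_0(t)=\pm\delta_0\sin\omega_0t$, where
$\omega_0>0$ is fixed with $G_b(\mathrm i\omega_0)\neq0$. The sign is chosen in
Step~5. Let $V$ be a Brownian motion independent of the seed. On $[0,T]$ let
\begin{equation}\label{OU}
d\zeta=-h^{-1}\zeta\,dt+\lambda h^{-1/2}dV,\qquad\zeta(0)=0,
\end{equation}
and put $\zeta=0$ afterwards. Then $\zeta(ht)/\lambda$ is a standard
Ornstein--Uhlenbeck process on an interval of length $T/h\le T^4$. By the
Gaussian tail of its maximum on unit intervals and a union bound, its absolute
value stays below $C\sqrt{\log T}$ with probability at least $0.99$. Taking
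$\lambda:=\delta_0/(C\sqrt{\log T})$, we get $\sup|\zeta|\le\delta_0$ with
probability at least $0.99$. Call such paths \emph{small}.

\emph{Step 2: Two hypotheses.} Throughout, $\tilde u=u-K_*x-L_*r$ uses the gains
of the plant $\As$. For a path $\zeta$, let $\bar x_\zeta$ solve
\[
\dot{\bar x}=\Am\bar x+\Bm r+b(\zeta_0+\zeta),\qquad\bar x(0)=x_0 .
\]
Define
\begin{align*}
H_0(\zeta):&\quad\text{plant }\As,&w&=f(\zeta_0+\zeta),\\
H_1(\zeta):&\quad\text{plant }A_\vartheta,&
w&=f\big(\zeta_0+\zeta-\vartheta c^\top\bar x_\zeta-\vartheta\,Q(hs)G(s)\tilde u\big).
\end{align*}
Under $H_1$, plant and filter form a linear differential equation driven by $u$,
so $w$ is a well-defined function of $u$.

We check that both are instances if $\zeta$ is small and $c_1$ is small enough.
For $H_0$ this is clear. For $H_1$, the signal $\bar x_\zeta$ is bounded by $C$,
and the $L_\infty$ gain of $Q(hs)$ does not depend on $h$. Hence
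$|w(t)|\le\delta/2+C\vartheta(1+\|x\|_t+\|u\|_t)$, which gives \eqref{H1}. Now
let $u=u'$ on $[0,\bar t)$ and $t\le\bar t+1$. Gronwall's inequality gives
$\|\tilde u-\tilde u'\|_t\le C\|u-u'\|_t$. The relative degree of $G$ and the
last bound in \eqref{filters} then give
\[
|w(t)-w'(t)|\le C\vartheta\,(t-\bar t)^\nu\Big(\frac{t-\bar t}h\Big)^{d-\nu}\|u-u'\|_t
=Cc_1(t-\bar t)^d\|u-u'\|_t ,
\]
which is \eqref{H2}.

\emph{Step 3: The hypotheses explain the same trajectory.} Let
\[
S(s):=\vartheta\,\frac{1-Q(hs)}{1-\vartheta G_b(s)}\,G(s).
\]
For small $c_1$, the function $(1-\vartheta G_b)^{-1}$ is stable with $H_\infty$
norm at most $2$. Using \eqref{filters} separately for $|\omega|\le1/h$ and
$|\omega|\ge1/h$, we obtain
\begin{equation}\label{Sbound2}
\sup_\omega\|(\mathrm i\omega+h^{-1})S(\mathrm i\omega)\|\le C\vartheta h^{\nu-1}.
\end{equation}
Let $(u,x)$ be a trajectory of $H_0(\zeta)$ on $[0,T]$, and put
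$\hat\zeta:=\zeta-S\tilde u$. By \eqref{ideal},
$c^\top(x-\bar x_{\hat\zeta})=G\tilde u+G_bS\tilde u$. Therefore
\[
\vartheta c^\top x+\hat\zeta-\vartheta c^\top\bar x_{\hat\zeta}-\vartheta Q(hs)G\tilde u
=\hat\zeta+\vartheta(1-Q(hs))G\tilde u+\vartheta G_bS\tilde u
=\hat\zeta+S\tilde u=\zeta .
\]
So $(u,x)$ is also a trajectory of $H_1(\hat\zeta)$. By uniqueness of closed-loop
solutions, the law produces the same data under $H_0(\zeta)$ and
$H_1(\hat\zeta)$ for each seed.

\emph{Step 4: Change of measure.} Let $\Pb_i$ be the distribution of the seed and
the data on $[0,T]$ under $H_i(\zeta)$, with $\zeta$ random as in \eqref{OU}.
Write $J_i$ and $\varepsilon^{(i)}$ for the energy and the matching error at time
$T$, computed from the data with the plant of $H_i$. Run the law under $H_0$ and
define the adapted process
\[
\chi:=\lambda^{-1}h^{1/2}(s+h^{-1})S(s)\tilde u,
\]
set to zero once $\int_0^t|\Bs\tilde u|^2$ exceeds $\bar J$. We have
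$S=S\Bs^\dagger\Bs$. So causality, Parseval's identity and \eqref{Sbound2} give
\[
\int_0^T\chi^2dt\le C\lambda^{-2}\vartheta^2h^{2\nu-1}\bar J
\le Cc_1^2h^{2d-1}\bar J\log T=Cc_1^2\le0.04
\]
for small $c_1$.

By Girsanov's theorem \cite[Section~3.5]{ks}, the process
$\hat V:=V-\int\chi\,dt$ is a Brownian motion under the measure with density
$\exp(\int\chi\,dV-\frac12\int\chi^2dt)$. Under this measure it is independent of
the seed, whose distribution is unchanged. The relative entropy between the two
measures is at most $0.02$. By Pinsker's inequality, they differ by at most $0.1$
on every event. On the event $\{J_0\le\bar J\}$, the solution of \eqref{OU}
driven by $\hat V$ is exactly $\hat\zeta$. Step~3 therefore gives, for every
event $\mathcal A$,
\begin{equation}\label{tv}
\Pb_1(\mathcal A)\ge\Pb_0(\mathcal A\cap\{J_0\le\bar J\})-0.1 .
\end{equation}
By the assumption on the law, $\Pb_0(J_0\le\bar J)\ge0.89$.

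\emph{Step 5: Conclusion.} We always have
$\varepsilon^{(0)}+\varepsilon^{(1)}\ge\vartheta$. Apply \eqref{tv} to
$\mathcal A=\{\varepsilon^{(0)}<\vartheta/2\}$ to get
\[
\Pb_0(\varepsilon^{(0)}\ge\vartheta/2)+\Pb_1(\varepsilon^{(1)}\ge\vartheta/2)\ge0.79 .
\]
One of the two terms is at least $0.39$. Paths that are not small contribute at
most $0.01$. So some fixed small path gives probability at least $1/3$. This
proves a).

For b), let $\|\cdot\|_2$ be the norm of $L_2[0,T]$. Under $H_0$,
\[
c^\top x=y_0+G_b\zeta_0+G_b\zeta+G\tilde u,
\]
where $y_0$ is the response to $x_0$ and $r$. Choose the sign of $\zeta_0$ so
that $\|y_0+G_b\zeta_0\|_2\ge\|G_b\zeta_0\|_2$. For large $T$ this is at least
$3c_3\sqrt T$, with a constant $c_3>0$. Next,
$\mathbb E\|G_b\zeta\|_2^2\le C\lambda^2T=o(T)$. On $\{J_0\le\bar J\}$ we also
have $\|G\tilde u\|_2^2\le C\bar J=o(T)$. So for large $T$ the event
\[
\mathcal A:=\{J_0\le\bar J,\ \|c^\top x\|_2\ge c_3\sqrt T\}
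\]
has $\Pb_0(\mathcal A)\ge0.88$, and $\Pb_1(\mathcal A)\ge0.78$ by \eqref{tv}.

The bound $\bar J\le T^\gamma/\log T$ gives $\vartheta^2T\ge c_1^2\bar J\log T$.
Hence, on $\mathcal A$ and for large $T$,
\[
\sqrt{J_1}=\|\Bs\tilde u+\vartheta bc^\top x\|_2
\ge c_3\vartheta\sqrt T-\sqrt{\bar J}\ge\tfrac12c_3\vartheta\sqrt T .
\]
Fixing a small path as before proves b).
\end{proof}

In the following corollary, orders of growth are meant up to powers of $\log T$.
Upper bounds hold uniformly over the instances, with probability as close to one
as desired. Lower bounds hold for each large $T$ on some instance, with
probability at least $0.1$.

\begin{corollary}\label{Copt}
In the setting of this subsection, let \eqref{sg} hold for the plants of all
instances.
\begin{itemize}
\item[a)] The least worst-case energy $J(T)$ over all adaptive laws has order
$T^\gamma$. The law of Theorem~\ref{Tconv} attains it with $a=\beta/(1+2\beta)$.
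\item[b)] For $0<a\le\frac14$, that law has energy of order at most $T^{1-2a}$
under exogenous noise and matching error of order at most $T^{-(1-2a)\beta}$ on
all instances. No law with this energy bound has a worst-case matching error of
smaller order.
\item[c)] Any law with energy of order at most $\sqrt T$ under exogenous noise
has worst-case energy of order at least $T^{1-\beta}$, and $1-\beta>\gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
a) For this $a$ we have $a=(1-2a)\beta$ and $1-2a=\gamma$, so
Theorem~\ref{Tbound} gives the upper bound. For the lower bound take
$\bar J=T^\gamma/\log T$. If the assumption of Theorem~\ref{Tlow} fails, then
$J(T)>\bar J$ with probability at least $0.1$ on some instance. Otherwise part b)
of that theorem gives $J(T)\ge c_2c_1^2T^\gamma$.

b) Exogenous noise has relative degree $\infty$. For it, Theorem~\ref{Tbound}
holds with $\alpha=\min\{a,\frac12-a\}=a$. The error bound is
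Theorem~\ref{Tconv}. The converse is Theorem~\ref{Tlow}a), with $\bar J$ equal to
$T^{1-2a}$ times a power of $\log T$.

c) Apply Theorem~\ref{Tlow}b), with $\bar J$ equal to $\sqrt T$ times a power of
$\log T$. Finally, $(1-\beta)(1+2\beta)>1$ because $0<\beta<\frac12$.
\end{proof}

The law in part b) does not depend on $d$. It is therefore optimal in that sense
for all finite $d>\nu$ at once. The choice of $a$ in part a) does depend on $d$.

\subsection{Input-output setting}\label{Sio}

Consider a scalar plant, with arbitrary initial state, of which only the output
is measured:
\begin{equation}\label{io}
y=\frac{Z(s)}{P(s)}u+w_y .
\end{equation}
Here $P$ is monic of known degree $n_0$. The polynomial $Z$ is Hurwitz, coprime
with $P$, and of known degree $n_0-n_*$ with $n_*\ge1$. Its leading coefficient
$k_{\mathrm p}$ has unknown sign. The term $w_y$ collects measurement noise and
additive unmodeled dynamics. We say that it has relative degree $d$ if it
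satisfies \eqref{H2} and $|w_y(t)|\le\delta+\mu\|u\|_t$. The reference model is
$1/P_{\mathrm m}(s)$, with $P_{\mathrm m}$ monic and Hurwitz of degree $n_*$.

We use the standard filters \cite{ioannou}. With $\Lambda(s):=(s+1)^{n_0}$ and
$\pi(s):=[1\ s\ \cdots\ s^{n_0-1}]^\top$, let
\[
x:=\begin{bmatrix}(\pi/\Lambda)u\\(\pi/\Lambda)y\end{bmatrix}\in\R^{2n_0}.
\]
Let $\theta$ list the coefficients of $Z$ and $\Lambda-P$. Then
$y=\theta^\top x+w$, where $w$ is $(P/\Lambda)w_y$ plus a decaying signal that
does not depend on $u$. Substituting this in the filter equations gives a system
\eqref{plant} with measured state. The matrix $\As$ has characteristic polynomial
$\Lambda P$, and its last row determines $\theta$.

The transfer function from $u$ to $x$ has entries $s^iP/(\Lambda P)$ and
$s^iZ/(\Lambda P)$ with $0\le i<n_0$. They are linearly independent by
coprimeness, so $(\As,\Bs)$ is controllable. Let $K_*$ be the unique gain that
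assigns the characteristic polynomial $\Lambda P_{\mathrm m}Z/k_{\mathrm p}$, and
let $L_*:=1/k_{\mathrm p}$. State feedback preserves the numerator $\Lambda Z$.
So these gains give the transfer function $1/P_{\mathrm m}$ from $r$ to $y$ when
$w_y=0$.

\begin{theorem}\label{Tio}
There is an adaptive law whose gains converge almost surely to $(K_*,L_*)$, for
every plant \eqref{io} with the above properties and every $w_y$ of relative
degree $d$, if and only if $d>2n_0$. In that case \eqref{rate} holds with $\nu$
replaced by $2n_0$ and with constants that depend on the plant. If \eqref{fg}
also holds, then $u$ and $y$ are almost surely bounded.
\end{theorem}

\begin{proof}
\emph{Sufficiency:} Since $P/\Lambda$ is proper and stable, $w$ has relative
degree $d$ in the sense of Definition~\ref{Dw}. Apply
\eqref{input}--\eqref{sets} to $x$ with $k=2n_0$. Lemma~\ref{Lrank} uses only the
matching equations, and not the Hurwitz property of $\Am$. It therefore holds
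with $(\As,\Bs)$ in the role of the model, with matching gains $(0,1)$ and
$\Pi_k=I$. Lemma~\ref{Lest} then bounds the error of $\hat A$, and hence of the
estimate of $\theta$, as in the proof of Theorem~\ref{Tconv}.

In place of \eqref{gain}, discard the estimated coefficients of $Z$ above degree
$n_0-n_*$ and compute the ideal gains of the estimated plant. Use zero if they
are undefined or have norm above $j$. The ideal gains are rational functions of
the coefficients and are smooth near the true ones. This gives \eqref{rate}.
Boundedness follows as in Theorem~\ref{Tbound}, using $y=\theta^\top x+w$.

\emph{Necessity:} Let $d\le2n_0$, and take a plant at rest with $P$ Hurwitz. By
coprimeness there are polynomials with $Z_1P-ZP_1=1$, $\deg P_1<n_0$ and
$\deg Z_1<\deg Z$. For small $\vartheta>0$, the pair
$Z_\vartheta:=Z+\vartheta Z_1$, $P_\vartheta:=P+\vartheta P_1$ is admissible,
$P_\vartheta$ is Hurwitz, and
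\[
\frac{Z_\vartheta}{P_\vartheta}=\frac ZP+\frac{\vartheta}{PP_\vartheta}.
\]
The last term defines a disturbance $w_y$ of relative degree $2n_0\ge d$. So two
different plants produce the same data. Their ideal gains differ. Indeed, if the
ideal controller is written as $u=F_1(s)u+F_2(s)y+L_*r$, then the plant equals
$(1-F_1)/(F_2+L_*P_{\mathrm m})$. No law converges to both.
\end{proof}

\section{Examples}

Consider first a mass with position $x_1$ and velocity $x_2$,
\[
\dot x_1=x_2,\qquad\dot x_2=a_1x_1+a_2x_2+b_0u+w,
\]
where $a_1$, $a_2$ and $b_0\ne0$ are unknown. Take a reference model of the same
form, so that $\nu=2$. Let $w$ be bounded noise plus the output of a stable,
strictly proper filter of any order and size, which represents a hidden
structure.

If the filter is driven by the position, then $d=3$, and the gains converge
exactly. If it may also be driven by the velocity, then $d=2$, and exact
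convergence cannot be guaranteed. The reason is that
$\frac1{s+1}(x_1+x_2)=x_1$ up to a decaying term, so a purely dynamic coupling
can imitate the spring constant $a_1$. Theorem~\ref{Tthr} with $k=1$ shows that
the velocity gain and the feedforward gain can still be found exactly.

Next consider the aircraft reference model of \cite[Section~4]{source}, with four
states and two inputs. The matrix $[\Bm\ \ \Am\Bm]$ is nonsingular, so again
$\nu=2$. With the noise matrix used there, every matchable two-input plant
satisfies \eqref{im}. The table lists the resulting exponents. The last two
columns assume \eqref{sg} and use $a=\beta/(1+2\beta)$. All entries come from the
formulas above, and none from simulation.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$d$ & exact convergence & $\beta$ & matching error & minimax energy\\
\midrule
$\le2$ & impossible & -- & -- & --\\
$3$ & possible & $1/5$ & $T^{-1/7}$ & $T^{5/7}$\\
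$4$ & possible & $2/7$ & $T^{-2/11}$ & $T^{7/11}$\\
$5$ & possible & $1/3$ & $T^{-1/5}$ & $T^{3/5}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For matchable plants with measured state and disturbances of linear growth, the
residual matching error of robust MRAC can be removed exactly when the relative
degree of the disturbance exceeds the controllability index of the reference
model. Above this threshold, the size of the unmodeled dynamics affects only the
constants in the convergence bound, and the adaptive loop is bounded whenever the
ideal loop has finite gain. Under \eqref{im} and \eqref{sg}, and for finite $d$,
the exponents are optimal.

The results are asymptotic. The constants are large, the transient may be poor,
and the pulses require a bandwidth that grows without bound. Actuator lags and
input delays act on $w$ without any integration, so they lie below the threshold,
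and we claim nothing about our law in their presence. We have not determined the
logarithmic factors, nor shown that the input-output rate is optimal.

\end{document}
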